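# Informative Features Can Miss the Better Model

Claude

*Autonomous unpublished manuscript*

## Abstract

When one of two models is closer to the data in maximum mean discrepancy (MMD), we would like a test location that shows it. We determine how weak the best such location can be for Gaussian kernel features on $\mathbb R^d$. For every $\eta\in(0,1/4)$ and all large $d$, we construct two models such that the second is closer to the data by a factor $1/\eta$ in the MMD of every continuous radial kernel. At unit Gaussian bandwidth, the margin does not shrink with $d$. Yet at every location and bandwidth, the first model is closer by the same factor, up to an additive error $e^{-(1/4-\eta)d}$. The constant $1/4$ is optimal.

For MMD margins $\epsilon\to0$ with $\log(1/\epsilon)=o(d)$, the global comparison takes $O(\epsilon^{-2})$ observations. A comparison at $J$ ideally chosen locations, by a test with finite-sample level at those locations, takes $e^{o(d)}(1+e^{d/4}/\sqrt J)$ in the worst case. Finally, a location with a dimension-free advantage exists whenever the smaller MMD is at most a quarter of the square of the larger, and no exponent below two suffices.

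## 1 Introduction

Generative models for high dimensional data are usually judged from their samples. Since no such model is exactly right, the useful question is which of two models, $P$ or $Q$, is closer to the data distribution $R$. The Rel-MMD test of Bounliphone et al. (2016) answers it with the maximum mean discrepancy (MMD, Gretton et al., 2012). Later tests handle many candidates (Lim et al., 2019), latent variables (Kanagawa et al., 2023) and learned kernels (Zhou et al., 2025).

Jitkrittum et al. (2018) asked for an explanation along with the verdict. Their Rel-UME test compares the witness functions of the two models at $J$ test locations. The locations and the bandwidth are tuned for power, and the locations are returned as *informative features* showing where $Q$ fits better. One may hope to improve the method with better optimisers, more locations or better statistics. All of these depend on a more basic question: if $Q$ is clearly better overall, must there be a location at which it is clearly better?

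Existing theory suggests that there should be. In two-sample testing, one random location almost surely separates distinct distributions (Chwialkowski et al., 2015), and optimised locations perform well (Jitkrittum et al., 2016). Integrated witness functions metrise weak convergence (Scetbon and Varoquaux, 2019), and their Stein analogues can be estimated by sampling locations (Huggins and Mackey, 2018). Enough random features recover minimax two-sample rates (Choi and Kim, 2024; Mukherjee and Sriperumbudur, 2025). These results concern the size of one discrepancy, however, and model comparison concerns the order of two. To our knowledge, no lower bound was known for model comparison at freely optimised locations.

In this work, we show that the answer is no in high dimension, and we find the exact exponents. We construct distributions for which every radial MMD prefers $Q$, while every witness value above roughly $e^{-d/4}$ prefers $P$. A matching bound shows that the reversal cannot extend below this level. We deduce the worst-case trade-off between observations and locations, for tests with finite-sample level. We then ask how much better $Q$ must be for the dimension to play no role, and show that it must be quadratically better.

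The effect differs from the known loss of power of kernel tests in high dimension (Ramdas et al., 2015), where the MMD itself becomes small. In our examples the MMD margin stays bounded away from zero as $d$ grows.

## 2 Global and Local Measures of Relative Fit

Throughout, $P,Q,R$ are probability measures on $\mathbb R^d$, and $k_\sigma(x,v):=\exp(-\|x-v\|^2/2\sigma^2)$. For a finite signed measure $f$, let $\mu_f(v):=\int k_\sigma(x,v)f(dx)$. The *witness functions* are $w_P:=\mu_P-\mu_R$ and $w_Q:=\mu_Q-\mu_R$. Their dependence on $\sigma$ is left implicit.

**The Global Comparison** For a positive definite kernel $k$, let
$$\mathrm{MMD}_k^2(P,R):=\iint k\,d(P-R)\,d(P-R).$$
We write $M_P:=\mathrm{MMD}_{k_1}(P,R)$ and $M_Q:=\mathrm{MMD}_{k_1}(Q,R)$. The unit bandwidth only fixes the unit of length.

Fix a level $\alpha\in(0,1/2)$, and suppose that we have $n$ independent observations from each distribution. Each empirical mean embedding has mean squared error at most $1/n$ in the kernel norm. Hence the plug-in estimate of $M_P-M_Q$ has error at most $4\sqrt{3/(n\alpha)}$, with probability at least $1-\alpha$. A margin $M_P-M_Q\ge\epsilon$ can therefore be detected at level $\alpha$, with power $1-\alpha$, once $n>192/(\alpha\epsilon^2)$.

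**The Local Comparison** Given $\sigma$ and a finite list $V$ of locations, let $U_P^2:=|V|^{-1}\sum_{v\in V}w_P(v)^2$, and define $U_Q$ likewise. In its interpretable form, with one kernel and one set of locations, Rel-UME tests
$$H_0(\sigma,V)\colon U_P\le U_Q\quad\text{against}\quad H_1(\sigma,V)\colon U_P>U_Q.$$
We use two quantities to describe the best that any choice of $(\sigma,V)$ can achieve. The first is the *best local advantage* of $Q$,
$$\Delta^*:=\sup_{\sigma>0,\;v\in\mathbb R^d}\big(|w_P(v)|-|w_Q(v)|\big).$$

The second is a sample size. A test of $H_0(\sigma,V)$ has *finite-sample level* $\alpha$ if it rejects with probability at most $\alpha$ under every triple satisfying $H_0(\sigma,V)$. It may use the observations in any way. Let $n_J(P,Q,R)$ be the least $n\ge1$ for which some $\sigma$, some $V$ with $|V|\le J$, and some such test give power at least $1-\alpha$ at $(P,Q,R)$. All three may be chosen with knowledge of $(P,Q,R)$, so $n_J$ charges nothing for finding the locations.

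## 3 Main Results: Limits of Test Locations

**Reversal** The following inequality says that $P$ is locally better by a factor $1/\eta$, up to an error $\delta$:
$$|w_P(v)|\le\eta\,w_Q(v)+\delta\qquad\text{for all }\sigma>0\text{ and }v\in\mathbb R^d.\tag{1}$$

**Theorem 1** (Global and local comparisons can disagree). *For every $\eta\in(0,1/4)$ there are $\epsilon>0$ and $d_0$ such that, for all $d\ge d_0$, there exist $P,Q,R$ on $\mathbb R^d$ with the following properties.*

1. *$\mathrm{MMD}_k(Q,R)\le\eta\,\mathrm{MMD}_k(P,R)$ for every continuous positive definite kernel $k$ that depends only on $\|x-y\|$. Moreover, $M_P-M_Q\ge\epsilon$.*
2. *Inequality (1) holds with $\delta=e^{-(1/4-\eta)d}$.*
3. *All three are mixtures of centred, non-degenerate Gaussians, with covariance traces bounded independently of $d$. The ratios $dP/dR$ and $dQ/dR$ lie in $[1/2,3/2]$.*

The constructions are given in Section 4, and all proofs are in Section A (appendix).

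By the triangle inequality, (1) gives $U_P\le\eta U_Q+\delta$ for every $\sigma$ and every $V$, of any size. For $\eta\le1/2$ it follows that
$$U_P>U_Q\ \Longrightarrow\ U_P\le2\delta,\qquad\qquad U_P\ge2\delta\ \Longrightarrow\ U_P\le2\eta U_Q.\tag{2}$$
Any local comparison that favours $Q$ is thus between two exponentially small numbers. The regularised objective of Jitkrittum et al. (2018) divides $U_P^2-U_Q^2$ by a standard deviation plus a constant $\gamma>0$. Its population value here is at most $4\delta^2/\gamma$.

We can also integrate (1) against any probability distribution on $\sigma$. The same conclusions therefore hold for Laplace, Matérn and inverse multiquadric features, normalised so that $k(x,x)=1$.

Held-out data points, which are natural candidates for $V$, point to $P$. At $\sigma=1$, we have $\epsilon^2\le M_P^2=\int w_P\,d(P-R)\le\frac12\mathbb E_{v\sim R}|w_P(v)|$. Since $|w_P|\le1$, a draw from $R$ has $|w_P(v)|\ge\epsilon^2$ with probability at least $\epsilon^2$. Now fix $J$, let $d$ be large, and draw $J$ locations from $R$. By (2), $U_Q-U_P\ge\epsilon^2/\sqrt J$ with probability at least $1-(1-\epsilon^2)^J$.

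**The Exponent $1/4$** No example can improve the constant in Theorem 1. For $0<\epsilon\le\sqrt2$, define
$$L:=2\log(24/\epsilon),\qquad\Lambda:=\exp\big((\sqrt{dL}+L)/2\big).$$
Note that $\Lambda=e^{o(d)}$ whenever $\log(1/\epsilon)=o(d)$.

**Theorem 2** (Guaranteed local advantage). *If $M_P-M_Q\ge\epsilon>0$, then at bandwidth $\sigma=1/\sqrt2$ some location $v$ satisfies*
$$|w_P(v)|-|w_Q(v)|\ge\frac{\epsilon^2}{12\Lambda}\,e^{-d/4}.$$

**Observations versus Locations** Additional locations reduce the required sample size, but in the worst case only by the square root of their number.

**Theorem 3** (Sample size at $J$ locations).

1. *Assume (1) with $\eta\le1/2$. For every $\sigma$ and $|V|\le J$, every test of $H_0(\sigma,V)$ with finite-sample level $\alpha$ rejects at $(P,Q,R)$ with probability at most $\alpha+12n\sqrt J\,\delta$.*
2. *Assume $M_P-M_Q\ge\epsilon>0$. Then, with $C_\alpha$ depending only on $\alpha$,*
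$$n_J(P,Q,R)\le C_\alpha\,d\,\Lambda^2\epsilon^{-4}\left(1+e^{d/4}/\sqrt J\right).$$

Part 1 also applies when $(\sigma,V)$ is learned from an independent training set of any size, by conditioning on that set.

Let $\epsilon_d\to0$, however slowly, with $\log(1/\epsilon_d)=o(d)$. For each $\eta$, the example of Theorem 1 eventually has margin at least $\epsilon_d$. Theorems 1–3 therefore give, uniformly in $J$,
$$\inf_{M_P-M_Q\ge\epsilon_d}\Delta^*=e^{-d/4+o(d)},\qquad\sup_{M_P-M_Q\ge\epsilon_d}n_J=e^{o(d)}\left(1+\frac{e^{d/4}}{\sqrt J}\right).$$
In particular, a subexponential sample size requires $e^{d/2-o(d)}$ locations in the worst case.

**A Square Law** None of this can happen in the two-sample case $Q=R$. The next result identifies the exponent at which the behaviour changes.

**Theorem 4** (Dimension-free informative features).

1. *For all $P,Q,R$, at bandwidth $\sigma=1$,*
$$\mathbb E_{v\sim(P+R)/2}\big[|w_P(v)|-|w_Q(v)|\big]\ge M_P^2/2-M_Q.$$
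*Hence $M_Q\le M_P^2/4$ implies $\Delta^*\ge M_P^2/4$.*
2. *For every $\eta\in(0,1/2)$ there are $\epsilon,c>0$ such that, for all large $d$, there exist finite Gaussian mixtures $P,Q,R$ on $\mathbb R^d$ that satisfy (1) with $\delta=e^{-cd}$, and for which*
$$M_P\ge\epsilon,\qquad M_Q\le\eta M_P^{\,2-\eta}.$$

Part 1 is elementary. Part 2 shows that its exponent is optimal: no condition $M_Q\le c_0M_P^\kappa$, with $\kappa<2$ and $c_0>0$, guarantees a dimension-free local advantage.

**Scope** These results do not contradict the limit theorems of Jitkrittum et al. (2018), who stress that a local verdict depends on $V$. They show how little a good choice of $V$ can do about this dependence.

Theorems 1, 2 and 4 concern population quantities and involve no notion of level. The lower bound in Theorem 3 needs finite-sample level for the reported $(\sigma,V)$. It does not cover tests that are calibrated only asymptotically, or only on average over random locations. Such tests may be able to use the locations of Lemma 3 below, which have a good signal-to-noise ratio although their root mean square kernel similarity to the data is only $e^{-d/4+o(d)}$.

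We do not treat learned anisotropic kernels or the density-based Rel-FSSD test. The examples are worst cases, and we have not optimised their constants.

## 4 Examples

In this section, we give the two constructions. Notation introduced in an example is local to that example and its proof.

**1. An Oscillation Hidden by Smoothing (Theorem 1)** Let $Z\sim\mathcal N(0,1)$. For a function $F$ on $\mathbb R$, write $\|F\|^2:=\mathbb EF(Z)^2$ and $H_sF(u):=\mathbb EF(u+\sqrt sZ)$. Define
$$A(u):=\sum_{j=0}^{N-1}\frac{(-1)^j(\beta u)^{2j}}{(2j)!},\qquad B(u):=e^{-\eta\beta^2/2}+\frac{(\beta u)^{2N}}{(2N)!}.$$
The last term has norm at most $(2\beta^2)^N/\sqrt{(2N)!}$. We can thus choose $\beta$, and then $N$, so that $\|B\|\le\eta^2/8$. The same term bounds $|A(u)-\cos\beta u|$. Since $H_s$ multiplies $\cos\beta u$ by $e^{-s\beta^2/2}$, and $\mathbb E\cos^2\beta Z\ge1/2$, we obtain
$$\|A\|\ge\tfrac12,\qquad\|B\|\le\eta^2/8,\qquad|H_sA|\le H_sB\quad\text{for all }s\ge\eta.\tag{3}$$
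So $A$ is much larger than $B$ in norm, but is smaller everywhere after a little smoothing.

We now let the dimension do the smoothing. Put $D:=d-1$. Write points as $y=(y_1,y')$ and frequencies as $\xi=(\omega,\zeta)$, both in $\mathbb R\times\mathbb R^D$, and set $\rho:=\|\zeta\|^2/D$. Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. For $F=\sum_{j\le N}c_j\mathrm{He}_{2j}$, define
$$\tilde F(\omega):=\sum_{j\le N}(-1)^jc_j\mathrm{He}_{2j}(\omega)=:\sum_{j\le N}\tilde c_j\omega^{2j},\qquad m_F(\omega,\rho):=\sum_{j\le N}\tilde c_j\,\omega^{2j}\rho^{N-j}.$$
The map $F\mapsto\tilde F$ is the classical Fourier–Wiener transform (Cameron and Martin, 1947). Orthogonality gives $\|\tilde F\|=\|F\|$.

Let $\mathcal L$ be $-1/D$ times the Laplacian in $y'$. The differential operator with symbol $m_F$ is $T_F:=\sum_j\tilde c_j(-\partial_1^2)^j\mathcal L^{N-j}$. It is homogeneous of order $2N$.

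**Lemma 1.** *Let $\phi(y):=e^{-\|y\|^2/2}$ and $\tau:=1-\|y'\|^2/D$. There is a constant $C$, depending only on $F$ and $N$, such that for $\tau\in[1/2,1]$,*
$$\left|\frac{T_F\phi(y)}{\phi(y)}-\tau^N(H_{2-1/\tau}F)\Big(\frac{y_1}{\sqrt\tau}\Big)\right|\le\frac{C(1+y_1^{2N})}{D}.$$
*Moreover, $|T_F\phi(y)|\le C(1+y_1^{2N})(1+|\tau|^N)\phi(y)$ for all $y$.*

The lemma explains the exponent. A Gaussian MMD is the $L^2$ norm of a witness function, and $\phi^2$ concentrates near $\tau=1/2$. There $F$ appears without smoothing, but $\phi$ is only about $e^{-d/4}$. Locations closer to the origin see a smoothed copy of $F$.

It remains to produce probability measures. Let $h(x):=\int_0^1e^{-tx}dt$. Using $\|\tilde A\|^2\ge1/4$, fix $b>0$ so small that
$$\mathbb E\big[\tilde A(Z)^2(1+bZ^2)^{-2N}\big]>1/9.\tag{4}$$
Set $h_1:=h(\rho)$ and $h_2:=h(\rho+b\omega^2)$. Consider the functions
$$\int e^{-(a\omega^2+r\rho)/2}\,\pi(da,dr),$$
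where $\pi$ is a finite signed measure with compact support in $[0,\infty)^2$. They form an algebra, which contains $h_1$, $h_2$ and
$$\rho h_1h_2=(1-e^{-\rho})h_2,\qquad b\omega^2h_1h_2=(1-e^{-\rho-b\omega^2})h_1-(1-e^{-\rho})h_2.$$
It therefore contains $m_F(h_1h_2)^N$. The corresponding measure $\pi_F$ does not depend on $D$, and has total mass $m_F(0,0)=0$. Define
$$G[\pi]:=\int\mathcal N\Big(0,\ \mathrm{diag}\big(a,\tfrac rDI_D\big)+\tfrac1DI_d\Big)\,\pi(da,dr).$$
The example is
$$R:=2\lambda\,G\big[|\pi_A|+\tfrac2\eta|\pi_B|\big],\qquad P:=R+\lambda G[\pi_A],\qquad Q:=R+\tfrac{2\lambda}\eta G[\pi_B].$$
Here $\lambda>0$ gives $R$ total mass one, and does not depend on $D$.

**2. A Sparse Polynomial and a Diffuse Majorant (Theorem 4)** The second example needs a much larger ratio between the two MMDs. It starts from the following inequality, which comes from a standard union bound for random hypergraphs.

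**Lemma 2.** *For all positive integers $N,p,K$, there are tuples $e^1,\dots,e^K\in\{1,\dots,p\}^N$ such that, for every $x\in[0,\infty)^{N\times p}$,*
$$A(x):=\sum_{i=1}^K\prod_{l=1}^Nx_{l,e^i_l}\ \le\ 2K\prod_{l=1}^N\Big(\frac1p\sum_{j=1}^px_{lj}\Big)+Np\sum_{l,j}x_{lj}^N=:B(x).$$

Fix an even $N>6/\eta$. Let $p\ge2$ be a large integer to be chosen later, and put
$$K:=p^{N/2},\qquad t:=1/K,\qquad u:=N^2,\qquad q:=Np,\qquad D:=d-q.$$
Substitute $x_{lj}=\cosh\theta_{lj}-1$. This turns $A$ and $B$ into finite exponential sums on $\mathbb R^q$, with
$$0\le\sum_ma_me^{\langle\theta,m\rangle}\le\sum_mb_me^{\langle\theta,m\rangle}\qquad\text{for all }\theta\in\mathbb R^q.\tag{5}$$
Every exponent has $\|m\|^2\le u$. Setting $\theta=0$ gives $\sum a_m=\sum b_m=0$. Also,
$$\sum_m(|a_m|+|b_m|)\le2^N(3K+N^2p^2)\le C_NK.\tag{6}$$

We place a Gaussian at each $m$, and add noise in the other $D$ coordinates so that all these Gaussians have the same expected squared norm. Let $r_m:=u-\|m\|^2$, and define
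$$G_{m,r}:=\mathcal N\Big((m,0),\ \mathrm{diag}\big(0_{q\times q},\tfrac rDI_D\big)+\tfrac1DI_d\Big),\qquad f_P:=\sum_ma_mG_{m,r_m},$$
$$f_Q:=\frac1\eta\sum_m\Big[b_mG_{m,r_m}+4t(|a_m|+|b_m|)(G_{m,0}-G_{m,u})\Big].$$
By (6), the absolute values of the coefficients in $f_P$ and $f_Q$ sum to at most $C_1K$, where $C_1$ depends only on $N$ and $\eta$. Let $R$ give each Gaussian term a weight equal to its absolute coefficient divided by $C_1K$, and put any remaining mass on $G_{0,0}$. Then
$$P:=R+\frac{f_P}{2C_1K},\qquad Q:=R+\frac{f_Q}{2C_1K}$$
are probability measures.

# Supplementary

## A Proofs

### A.1 Proof of Lemma 1

For a polynomial $\ell$, direct differentiation gives
$$\mathcal L[\ell(\tau)\phi]=\Big[\tau\ell(\tau)+\frac{4\tau-2}{D}\ell'(\tau)-\frac{4(1-\tau)}{D^2}\ell''(\tau)\Big]\phi.$$
By induction, $\mathcal L^j\phi/\phi$ is a polynomial in $\tau$ of degree $j$, whose coefficients differ from those of $\tau^j$ by $O(1/D)$. Also, $(-\partial_1^2)^j\phi=(-1)^j\mathrm{He}_{2j}(y_1)\phi$. This proves the second claim.

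Recall that $(-1)^j\mathrm{He}_{2j}(y_1)=\mathbb E(Z+iy_1)^{2j}$. For $\tau\in[1/2,1]$, the ratio $T_F\phi/\phi$ thus equals, up to the stated error,
$$\sum_j\tilde c_j\,\tau^{N-j}\,\mathbb E(Z+iy_1)^{2j}=\tau^N\,\mathbb E\tilde F\Big(\frac{Z+iy_1}{\sqrt\tau}\Big).$$
By linearity, it remains to check that for every $k$,
$$(-i)^k\,\mathbb E\,\mathrm{He}_k\Big(\frac{Z+iy_1}{\sqrt\tau}\Big)=(H_{2-1/\tau}\mathrm{He}_k)\Big(\frac{y_1}{\sqrt\tau}\Big).$$
Multiply by $z^k/k!$ and sum, using $\sum_kz^k\mathrm{He}_k(x)/k!=e^{zx-z^2/2}$. Both sides give $\exp\big(zy_1/\sqrt\tau+z^2/2-z^2/(2\tau)\big)$. ∎

### A.2 Proof of Theorem 1

We use Example 1, for which Part 3 holds by construction. Constants $c,C>0$ below depend only on $\eta$.

Let $\Gamma:=\mathcal N(0,I_d/D)$. The function $(h_1h_2)^N$ is the characteristic function of a probability measure $\nu$, because $h_1$ and $h_2$ are averages of Gaussian characteristic functions. The Fourier transform of $G[\pi_F]$ is
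$$\widehat{G[\pi_F]}(\xi)=m_F(\omega,\rho)\,(h_1h_2)^N\,e^{-\|\xi\|^2/2D}.\tag{7}$$
Hence $G[\pi_F]=T_F(\nu*\Gamma)$.

**Part 2.** Suppose first that $\tau\ge1/2+\eta$. Then $s:=2-1/\tau\ge\eta$. Put $\Psi:=\tau^N(H_sB)(y_1/\sqrt\tau)$. Since $B$ is convex, $H_sB\ge B$, and so $\Psi\ge c(1+y_1^{2N})$. For large $D$, the errors in Lemma 1 for $F=A$ and $F=B$ are therefore at most $\Psi/3$. By (3),
$$|T_A\phi|\le\tfrac43\Psi\phi\le2T_B\phi.$$

If instead $\tau<1/2+\eta$, then $\|y'\|^2=(1-\tau)D>(1/2-\eta)D$. The second claim of Lemma 1 bounds both $|T_A\phi|$ and $|T_B\phi|$ by $Ce^{-(1/4-\eta/2)D}$. Thus, on all of $\mathbb R^d$,
$$|T_A\phi|\le2T_B\phi+Ce^{-(1/4-\eta/2)D}.\tag{8}$$

Fix $\sigma>0$ and let $\bar\sigma^2:=\sigma^2+1/D$. We have $\mu_\Gamma(v)=(\sigma/\bar\sigma)^d\phi(v/\bar\sigma)$. By homogeneity of $T_F$,
$$\mu_{G[\pi_F]}(v)=(\sigma/\bar\sigma)^d\,\bar\sigma^{-2N}\int(T_F\phi)\Big(\frac{v-x}{\bar\sigma}\Big)\nu(dx).$$
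The prefactor is positive and at most $D^N$. Integrating (8) gives
$$|w_P(v)|\le\eta\,w_Q(v)+C\lambda D^Ne^{-(1/4-\eta/2)D}.$$
The last term is at most $e^{-(1/4-\eta)d}$ for large $d$.

**Part 1.** By Bochner's theorem, a continuous radial positive definite kernel is the Fourier transform of a finite, nonnegative, rotation-invariant measure. The squared MMD between $P$ and $R$ is the integral of $|\hat P-\hat R|^2$ against this measure. It therefore suffices to compare averages over each sphere $\|\xi\|^2=tD$ with $t>0$. At $\xi=0$, both $\hat P-\hat R$ and $\hat Q-\hat R$ vanish.

For $\xi$ uniform on this sphere, write $\omega=\sqrt t\,W$. Then $\rho=t\varrho$, where $\varrho:=1-W^2/D$. The law of $W$ does not depend on $t$. It has density $c_D(1-w^2/D)^{(D-2)/2}$ on $|w|<\sqrt D$, with $c_D\to(2\pi)^{-1/2}$. By (7),
$$\big|\widehat{G[\pi_F]}(\xi)\big|^2=g(t)\,m_F(W,\varrho)^2\,\vartheta^{2N},$$
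where
$$g(t):=e^{-t}t^{2N}h(t)^{4N},\qquad\vartheta:=\frac{h(t\varrho)\,h(t(\varrho+bW^2))}{h(t)^2}.$$
Since $h(x)$ decreases and $xh(x)$ increases,
$$(1+bW^2)^{-1}\le\vartheta\le\varrho^{-2}\qquad\text{for all }t>0.$$

For large $D$, we have $(1-w^2/D)^{(D-2)/2-4N}\le e^{-w^2/4}$. Dominated convergence then gives
$$\mathbb E\big[m_A(W,\varrho)^2(1+bW^2)^{-2N}\big]\to\mathbb E\big[\tilde A(Z)^2(1+bZ^2)^{-2N}\big],$$
$$\mathbb E\big[m_B(W,\varrho)^2\varrho^{-4N}\big]\to\|B\|^2.$$
By (3) and (4), for large $D$ and simultaneously for all $t>0$,
$$\mathbb E\big|\widehat{G[\pi_A]}\big|^2\ge g(t)/9,\qquad\mathbb E\big|\widehat{G[\pi_B]}\big|^2\le g(t)\,\eta^4/36.$$
Hence $\mathbb E|\hat Q-\hat R|^2\le\eta^2\,\mathbb E|\hat P-\hat R|^2$ on every sphere, which proves the comparison.

The spectral measure of $k_1$ is $\mathcal N(0,I_d)$. Therefore
$$M_P^2\ge\lambda^2\,\mathbb E\,g(\chi_d^2/D)/9\ \to\ \lambda^2g(1)/9>0.$$
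Since $M_P-M_Q\ge(1-\eta)M_P$, the margin is bounded below independently of $d$. ∎

### A.3 Proof of Theorem 2

Let $\sigma=1/\sqrt2$, so that the feature is $\kappa(x,v):=e^{-\|x-v\|^2}$. Let $m$ be $(2/\pi)^{d/2}$ times Lebesgue measure. Completing the square gives
$$\int\kappa(x,v)\kappa(y,v)\,m(dv)=k_1(x,y),\qquad\kappa(x,\cdot)^2\,m=\mathcal N(x,I_d/4).$$
Thus $M_P=\|w_P\|_{L^2(m)}$ and $M_Q=\|w_Q\|_{L^2(m)}$. This is the familiar expression of the MMD as an $L^2$ distance between smoothed densities (Anderson et al., 1994; Gretton et al., 2012). Define
$$\Pi:=\frac{P+Q+R}3,\qquad s(v)^2:=\int\kappa(x,v)^2\,\Pi(dx),\qquad\theta_\pm:=e^{-d/4}\Lambda^{\pm1},$$
and let $\Delta:=(|w_P|-|w_Q|)_+$. Then $\pi:=s^2m$ is a probability measure, and
$$\Delta\le|w_P|\le3\mu_\Pi\le3s.\tag{9}$$
Theorem 2 follows by taking any point of the set $S$ in the next lemma.

**Lemma 3.** *If $M_P-M_Q\ge\epsilon>0$, there is a Borel set $S$ with $\pi(S)\ge\epsilon^2/100$ on which*
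$$\Delta\ge\epsilon s/2,\qquad\epsilon\theta_-/6\le s\le\sqrt2\,\theta_+.$$

*Proof.* By Laurent and Massart (2000, Lemma 1), each of the events $\chi^2_d\ge d+2\sqrt{dL}+2L$ and $\chi_d^2\le d-2\sqrt{dL}$ has probability at most $e^{-L}$. So for $v\sim\mathcal N(x,I_d/4)$, each of the events $\kappa(x,v)<\theta_-$ and $\kappa(x,v)>\theta_+$ has probability at most $e^{-L}=(\epsilon/24)^2$.

Define
$$\mu_{\rm far}(v):=\int\kappa\,\mathbf 1\{\kappa<\theta_-\}\,d\Pi,\qquad s^2_{\rm near}(v):=\int\kappa^2\,\mathbf 1\{\kappa>\theta_+\}\,d\Pi.$$
By Jensen's inequality and Fubini's theorem, $\mu_{\rm far}$ and $s_{\rm near}$ both have $L^2(m)$ norm at most $\epsilon/24$.

Let $S_0:=\{\Delta\ge\epsilon s/2+3\mu_{\rm far}\}$. Since $|w_P|\le|w_Q|+\Delta$, we have $\|\Delta\|_{L^2(m)}\ge\epsilon$. Splitting this norm over $S_0$ and its complement, and using (9),
$$\epsilon\le3\sqrt{\pi(S_0)}+\epsilon/2+\epsilon/8.$$
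Hence $\pi(S_0)\ge\epsilon^2/64$.

Next, $\mu_\Pi\le s^2/\theta_-+\mu_{\rm far}$ everywhere. On $S_0$, this and (9) give $\epsilon s/2\le3s^2/\theta_-$. As $s>0$, it follows that $s\ge\epsilon\theta_-/6$ on $S_0$.

Finally, $s^2\le\theta_+^2+s_{\rm near}^2$. On the set $\{s^2>2\theta_+^2\}$ we thus have $s^2\le2s^2_{\rm near}$, so this set has $\pi$-measure at most $\epsilon^2/288$. Removing it from $S_0$ gives $S$. ∎

### A.4 Proof of Theorem 3

Write $\|w\|_V^2:=\sum_{v\in V}w(v)^2$.

**Part 1.** We use a contamination argument in the manner of Bahadur and Savage (1956). Put $\delta':=2\sqrt J\,\delta$. The claim is immediate if $H_0(\sigma,V)$ holds or if $6\delta'\ge1$. Otherwise, (2) gives $\|w_Q\|_V<\|w_P\|_V\le\delta'$.

Pick $v_1\in V$. There is a non-degenerate Gaussian $G$ with $|\mu_G(v_1)-\mu_Q(v_1)|\ge1/3$: take it concentrated near $v_1$ if $\mu_Q(v_1)\le1/2$, and far from $v_1$ otherwise. Let $Q':=(1-6\delta')Q+6\delta'G$. Then
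$$|\mu_{Q'}(v_1)-\mu_R(v_1)|\ge2\delta'-\delta'\ge\|w_P\|_V,$$
so $(P,Q',R)$ satisfies $H_0(\sigma,V)$. The laws of the observations under the two triples differ by at most $6n\delta'$ in total variation. The rejection probability at $(P,Q,R)$ is therefore at most $\alpha+6n\delta'$.

**Part 2.** We keep the notation of Section A.3.

*Choice of locations.* By Lemma 3, $m(S)$ is finite and at least $J_0:=\epsilon^2/(200\theta_+^2)$. Let $J':=\min(J,\lceil J_0\rceil)$, and draw $v_1,\dots,v_{J'}$ independently from the uniform distribution $\upsilon$ on $S$. For every $x$,
$$J'\int\kappa(x,v)^2\,\upsilon(dv)\le J'\min(1,1/J_0)\le2.$$

We use the Vapnik–Chervonenkis relative deviation bound (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of sets of VC dimension $k\ge1$, with probability at least $1/2$, every set $E$ in the class contains at most $2J'\upsilon(E)+Ck\log(2J')$ of the points. Here $C$ is an absolute constant.

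Closed balls in $\mathbb R^d$ have VC dimension $d+1$, and $\log(2J')=O(d)$. Fix a draw $V$ for which the bound holds for all balls, and let $\psi(x):=(\kappa(x,v_j))_{j\le J'}$. The superlevel sets of $\kappa(x,\cdot)^2$ are balls. Integrating over the levels in $(0,1)$ gives
$$\bar B^2:=\sup_x\|\psi(x)\|^2\le C'd^2.$$

Put $\varsigma:=\|s\|_V$. By Lemma 3 and (9), $|w_Q|\le(1-\epsilon/6)|w_P|$ and $|w_P|\ge\epsilon s/2$ on $S$. Hence
$$\|w_P\|_V-\|w_Q\|_V\ge\epsilon^2\varsigma/12,\qquad\varsigma\ge\sqrt{J'}\,\epsilon\theta_-/6.\tag{10}$$

*A test with finite-sample level.* Consider $n$ observations from an arbitrary distribution, and let $a:=\mathbb E\|\psi\|^2$. Let $\hat\psi$ and $\hat a$ be the sample means of $\psi$ and $\|\psi\|^2$. Put $n':=n\alpha/6$. By Chebyshev's inequality, with probability at least $1-\alpha/3$,
$$\|\hat\psi-\mathbb E\psi\|^2\le\frac a{n'},\qquad|\hat a-a|\le\sqrt{\frac{\bar B^2a}{n'}}\le\frac a2+\frac{\bar B^2}{2n'}.$$
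Define the observable radius $r$ by $r^2:=2\hat a/n'+\bar B^2/n'^2$. On the event above,
$$\|\hat\psi-\mathbb E\psi\|\le r,\qquad r^2\le3a/n'+2\bar B^2/n'^2.$$
Compute these quantities for each of the three samples, and reject if
$$\|\hat\psi_P-\hat\psi_R\|-\|\hat\psi_Q-\hat\psi_R\|>r_P+r_Q+2r_R.$$
Under any triple, the three events hold together with probability at least $1-\alpha$. The test thus has finite-sample level $\alpha$.

*Power.* At the given triple, $a\le3\varsigma^2$ for each of the three distributions. With probability at least $1-\alpha$, all three radii are then valid and at most $C_\alpha(\varsigma/\sqrt n+d/n)$. On this event the test rejects if the gap in (10) exceeds eight times the largest radius. After enlarging $C_\alpha$, it suffices that
$$n\ge C_\alpha\big(\epsilon^{-4}+d/(\epsilon^2\varsigma)\big).$$
The claimed bound follows from (10) and $1/\sqrt{J'}\le1/\sqrt J+15\theta_+/\epsilon$. ∎

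### A.5 Proof of Lemma 2

Choose the tuples independently and uniformly, and write $\bar x_l:=p^{-1}\sum_jx_{lj}$. For $x\in\{0,1\}^{N\times p}$, the variable $A(x)$ is binomial with mean $K\prod_l\bar x_l$. Hence $\mathbb Ee^{A(x)}\le\exp(2K\prod_l\bar x_l)$. By Markov's inequality,
$$A(x)\le2K\prod_l\bar x_l+Np$$
fails with probability at most $e^{-Np}$. There are only $2^{Np}$ such $x$, so some choice of tuples works for all of them.

Both sides are affine in each coordinate, so the inequality extends to $[0,1]^{N\times p}$. For general nonzero $x\ge0$, apply it to $x/\|x\|_\infty$ and use $\|x\|_\infty^N\le\sum_{l,j}x_{lj}^N$. ∎

### A.6 Proof of Theorem 4

**Part 1.** At $\sigma=1$,
$$M_P^2=\int w_P\,d(P-R)\le2\,\mathbb E_{v\sim(P+R)/2}|w_P(v)|.$$
The reproducing property gives $|w_Q(v)|\le M_Q$ for all $v$. Subtracting proves the claim.

**Part 2.** We use Example 2.

*The local comparison.* Write $v=(v_1,v_2)\in\mathbb R^q\times\mathbb R^D$, and let $\lambda:=(\sigma^2+1/D)^{-1}\in(0,D)$. Gaussian integration gives $\mu_{G_{m,r}}(v)=e^{-\lambda\|v_1-m\|^2/2}g(r)$, where
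$$g(r):=\Big(1-\frac\lambda D\Big)^{d/2}\Big(1+\frac{\lambda r}D\Big)^{-D/2}\exp\Big(-\frac{\lambda\|v_2\|^2}{2(1+\lambda r/D)}\Big).$$

Suppose first that $\lambda u\le tD$ and $\lambda\|v_2\|^2\le tD$. For $r\in[0,u]$,
$$-\frac{g'(r)}{g(r)}=\frac{\lambda/2}{1+\lambda r/D}\Big(1-\frac{\lambda\|v_2\|^2}{D(1+\lambda r/D)}\Big)\in\Big[(1-2t)\frac\lambda2,\ \frac\lambda2\Big].$$
Thus $g$ decreases, and $E(r):=g(r)-g(0)e^{-\lambda r/2}$ is nonnegative. Since $t\le1/4$,
$$E'(r)\le g'(r)+\tfrac\lambda2g(r)\le-4t\,g'(r).$$
It follows that $0\le E(r)\le4t(g(0)-g(u))$ on $[0,u]$. Recalling that $r_m=u-\|m\|^2$, we obtain
$$0\le\mu_{G_{m,r_m}}(v)-g(0)e^{-\lambda(\|v_1\|^2+u)/2}\,e^{\langle\lambda v_1,m\rangle}\le4t\big(\mu_{G_{m,0}}(v)-\mu_{G_{m,u}}(v)\big).$$
Sum with coefficients $a_m$, and separately with coefficients $b_m$. The main terms are ordered by (5) at $\theta=\lambda v_1$. The two errors together are at most
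$$4t\sum_m(|a_m|+|b_m|)\big(\mu_{G_{m,0}}(v)-\mu_{G_{m,u}}(v)\big),$$
which is exactly the correction included in $\eta f_Q$. Hence $|\mu_{f_P}(v)|\le\eta\,\mu_{f_Q}(v)$, that is, $|w_P(v)|\le\eta\,w_Q(v)$.

In the remaining cases, $g(r)\le e^{-tD/(2u)}$ for all $r\in[0,u]$. Indeed, if $\lambda u>tD$, the first factor of $g$ is at most $e^{-\lambda/2}\le e^{-tD/(2u)}$. If $\lambda u\le tD$ but $\lambda\|v_2\|^2>tD$, the last factor is at most $e^{-tD/(2+2t)}\le e^{-tD/(2u)}$. So $\mu_P(v)$, $\mu_Q(v)$ and $\mu_R(v)$ all lie in $[0,e^{-tD/(2u)}]$.

This proves (1) with $\delta=2e^{-tD/(2u)}$. For fixed $p$ and large $d$, this is at most $e^{-cd}$ with $c:=t/(4u)$.

*The global comparison.* Equip exponential sums with the Fock inner product (Bargmann, 1961),
$$\big\langle e^{\langle\cdot,m\rangle},e^{\langle\cdot,m'\rangle}\big\rangle_{\mathcal F}:=e^{\langle m,m'\rangle}.$$
It factorises over coordinates, and the inner product of any sum with $1$ is its value at $\theta=0$. Consequently, two monomials in the variables $x_{lj}=\cosh\theta_{lj}-1$ are orthogonal unless they involve the same set of variables. Also, $\|x_{lj}\|_{\mathcal F}^2=\cosh1-1\in(0,1)$. Since $K=p^{N/2}$,
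$$\|A\|_{\mathcal F}^2\ge K(\cosh1-1)^N,$$
$$\|B\|_{\mathcal F}\le2Kp^{-N/2}+(Np)^{3/2}\|x_{11}^N\|_{\mathcal F}\le C_Np^{3/2}.$$

For fixed $p$, as $D\to\infty$,
$$\iint k_1\,dG_{m,r_m}\,dG_{m',r_{m'}}\to e^{-(\|m-m'\|^2+r_m+r_{m'}+2)/2}=e^{-u-1}e^{\langle m,m'\rangle}.$$
The kernel norms of $\sum a_mG_{m,r_m}$ and $\sum b_mG_{m,r_m}$ therefore converge to $e^{-(u+1)/2}\|A\|_{\mathcal F}$ and $e^{-(u+1)/2}\|B\|_{\mathcal F}$. The kernel norm of the correction in $\eta f_Q$ is at most its total variation norm, which is at most $8tC_NK=8C_N$ by (6).

Hence there are $c_2,C_2>0$, depending only on $N$ and $\eta$, such that for each $p$ and all large $d$,
$$M_P\ge c_2\,p^{-N/4},\qquad M_Q\le C_2\,p^{3/2-N/2}.$$
It follows that
$$M_Q/M_P^{\,2-\eta}\le C_2\,c_2^{\eta-2}\,p^{3/2-\eta N/4}.$$
The exponent of $p$ is negative because $N>6/\eta$. Fix $p$ so that the right side is at most $\eta$, and take $\epsilon:=c_2p^{-N/4}$. ∎
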